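\documentclass[12pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{{\it Proof:}}{\hfill $\Box$\par\bigskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{Lattice Packings of $\ell_q$ Balls with Density $e^{-4n/q}$ and the Error Exponent of Generalized Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every $q\geq 1$ and all large $n$, we show that the $\ell_q$ ball in $\R^n$ has a lattice packing of density at least $e^{-4n/q}$. For $q\geq2$ this is optimal up to the constant in the exponent. The 1991 bound of Elkies, Odlyzko and Rush has $(1+o(1))\ln\ln q$ in place of $4$ as $q\to\infty$.

We apply the packings to the additive generalized Gaussian noise channel of shape $q$ with an $r$th power constraint. At rates above $\ln q+O_r(1)$ that are at least $1/q$ nats below the high-power capacity, the Shannon upper bound of Tridenski and Somekh-Baruch gives the optimal error exponent within an absolute constant factor. For large $q$, once the gap to capacity exceeds $(2\ln\ln q)/q$, the random coding and multi-letter expurgated exponents at these rates are smaller by a factor of order at least $\ln q$. For $r=2$, at any positive rate and sufficiently large power, we find the optimal exponent within a factor that depends only on the rate.
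\end{abstract}

\section{Introduction}\label{Int}

Consider an additive channel with noise density proportional to $\exp\{-\nu|z|^q\}$, $q\geq 1$, and an $r$th power constraint on each codeword. Tridenski and Somekh-Baruch \cite{TSB} bounded its optimal error exponent from above, using Shannon's upper bound on the mutual information. We ask how much of their bound can be achieved.

At a high rate that lies $\Delta$ nats below capacity, the bound is essentially
\begin{equation}\label{eqIntro}
\tfrac1q\big(e^{q\Delta}-1-q\Delta\big).
\end{equation}
Random coding attains (\ref{eqIntro}) for $q\Delta\leq\ln2$; see \cite{Poltyrev}, \cite{AB} for the setting without an input constraint. For larger $\Delta$ the question becomes geometric. A perfect packing of $\ell_q$ balls, also called superballs, would have the exponent (\ref{eqIntro}). A packing of density $e^{-cn/q}$ has the same exponent with $q\Delta-c$ in place of $q\Delta$, and so loses a factor of about $e^{c}$. We therefore need to know whether $c$ can stay bounded as $q$ grows.

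The Minkowski--Hlawka theorem \cite{Hlawka} gives the density $2^{-n}$, that is, $c=q\ln 2$. Rush and Sloane \cite{RS}, and then Elkies, Odlyzko and Rush \cite{EOR}, improved it exponentially for $q>2$ by lifting codes to sublattices of $\Z^n$. Their method gives $c=(1+o(1))\ln\ln q$ as $q\to\infty$. Rush \cite{Rush} stated the bound in terms of general theta series and conjectured that it is asymptotically exact. Liu and Xing \cite{LX} improved some of its values with algebraic curves. In the other direction, van der Corput and Schaake \cite{vdCS} showed that $c\geq\ln 2$ for $q\geq 2$, and Sah, Sawhney, Stoner and Zhao \cite{SSSZ} made this inequality strict for $q>2$. Theorem~\ref{thmPack} below shows that $c=4$ is possible for every $q$. This settles the order of the packing exponent as $q\to\infty$ and refutes Rush's conjecture for large $q$.

An example shows where the gain comes from. If the centers lie in $\Z^n$, they should differ in about $n/q$ coordinates. A code with this distance has redundancy of order $(n/q)\ln q$, because it has to distinguish the positions of the differences. Now take a block of $b$ coordinates and replace $\Z^b$ with $(I+A)\Z^b$, where
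\begin{displaymath}
A_{ij}\;=\;\tau\,\mathrm{sign}(j-i),\qquad 0<\tau<1,\qquad
\det(I+A)\;=\;\tfrac12\big[(1+\tau)^b+(1-\tau)^b\big].
\end{displaymath}
For $b=2$ this is the lattice of the Pythagorean tiling. For every $b$ it still packs unit cubes, and its sublattice with even coordinate sum packs cubes of side $1+\tau$. The cost in volume is of second order in $\tau$, whereas the gain in distance is of first order. A code can now protect just the parity of each block. Differences that preserve all the parities are longer and need less protection. We use this idea at all scales of a binary tree at once, and combine the resulting chain of lattices with codes as in Construction~D of Barnes and Sloane \cite{BS}.

For the channel, Theorem~\ref{thmSUB} shows that the bound of \cite{TSB} is tight within an absolute constant factor when $R\geq\ln q+O_r(1)$ and $q\Delta\geq1$. Theorem~\ref{thmEx} shows that Gallager's bounds \cite{Gallager} cannot give this. At such rates, with $q$ large and $q\Delta\geq2\ln\ln q$, they lose a factor of order at least $\ln q$, even when computed over arbitrarily long blocks. Shannon, Gallager and Berlekamp \cite{SGB} conjectured that the multi-letter expurgated exponent is exact below the critical rate. Counterexamples with finite alphabets were found by Katsman, Tsfasman and Vl\u{a}du\c{t} \cite{KTV} and by Dalai and Polyanskiy \cite{DP}, whose codes are also unions of cosets. In our examples the ratio of the two exponents is unbounded. Theorem~\ref{thmPower} treats all positive rates when $r=2$ and the power is large. The constants are not optimized, and we claim an improvement over \cite{EOR} and over expurgation only for sufficiently large $q$.

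Sections~\ref{ComSys} and~\ref{Defs} set up the problem. Section~\ref{Main} states the four theorems and derives them from lemmas proved afterwards. The lattices are constructed in Sections~\ref{Cubes} and~\ref{Multi}. Section~\ref{Expur} deals with the expurgated exponent, and Section~\ref{Conv} supplies the output measure for the converse in Theorem~\ref{thmPower}.

\section*{Notation}

Rates, exponents and entropies are in nats. Bold letters are vectors, and $\|\cdot\|_q$ is the $\ell_q$ norm. For a real random variable $Z$, we write $\|Z\|_r=(\Ex|Z|^r)^{1/r}$, and $h(Z)$ is its differential entropy. We put $[u]^+=\max\{u,0\}$. The covolume of a lattice $L$ is $\det L$.

\section{Communication system}\label{ComSys}

The channel adds to its real inputs independent noise variables with the density
\begin{displaymath}
w(z)\;=\;\frac{\nu^{1/q}}{2\Gamma(1+1/q)}\exp\{-\nu|z|^q\},\qquad \nu>0,\quad q\geq1.
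\end{displaymath}
We call such a variable generalized Gaussian of shape $q$. The centered uniform variables are included as the shape $\infty$.

A code of length $n$ and rate $R>0$ has $M=\lfloor e^{nR}\rfloor$ equiprobable codewords in
\begin{displaymath}
{\cal S}_n\;\triangleq\;\big\{{\bf x}\in\R^n:\;\|{\bf x}\|_r^r\leq ns^r\big\},\qquad s>0,\quad r\geq1.
\end{displaymath}
Let $P_e(n,R)$ be the infimum of the average error probability over all codes and decoders. We denote by $E(R)$ the lower or the upper limit of $-\frac1n\ln P_e(n,R)$. Every statement below holds for both.

\section{Definitions}\label{Defs}

Let $\delta_q(n)$ be the largest density of a lattice packing of $\ell_q$ balls in $\R^n$. A ball of radius $\varrho$ has the volume $\big(2\varrho\,\Gamma(1+1/q)\big)^n/\Gamma(1+n/q)$. For fixed $q$, the logarithm of this volume is
\begin{equation}\label{eqVol}
n\ln\big(2\Gamma(1+1/q)\big)+\tfrac nq\ln\big(eq\varrho^q/n\big)+O(\ln n).
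\end{equation}
The largest entropy under the constraint $\|X\|_r\leq s$, and the entropy of the noise, are
\begin{displaymath}
h_r(s)\;\triangleq\;\ln\big(2\Gamma(1+1/r)(er)^{1/r}s\big),\qquad
h(w)\;=\;\ln\big(2\Gamma(1+1/q)\big)+\tfrac1q\ln(e/\nu).
\end{displaymath}
By (\ref{eqVol}), $\frac1n\ln\mathrm{vol}({\cal S}_n)\to h_r(s)$. We call $h_r(s)-h(w)$ the high-power capacity.

For a generalized Gaussian $Z$, the difference $h_r(\|Z\|_r)-h(Z)$ does not depend on the scale and is continuous in the shape on $[1,\infty]$. Let $J=J(r)$ be its maximum. Define
\begin{align*}
\Delta&\;\triangleq\;h_r(s)-h(w)-R, & t&\;\triangleq\;q\Delta,\\
\eta&\;\triangleq\;-\ln\big(1-e^{J-R}\big), & \bar t&\;\triangleq\;q(\Delta+\eta),\qquad\text{for }R>J.
\end{align*}
Since $-\ln(1-u)\leq 2u\ln2$ on $[0,1/2]$,
\begin{equation}\label{eqBar}
\bar t\;\leq\;t+\ln2\qquad\text{for }R\geq J+\ln(2q).
\end{equation}
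Let $R>J$, and let $Z$ be generalized Gaussian of any shape with $h(Z)=h(w)+a/q$. Because $e^{h_r(s)}$ is linear in $s$, Shannon's bound on the mutual information across the noise $Z$ satisfies
\begin{equation}\label{eqShannon}
h_r(s+\|Z\|_r)-h(Z)-R\;\leq\;\ln\Big(1+e^{-\eta}\big(e^{(\bar t-a)/q}-1\big)\Big)\;\leq\;\tfrac1q[\,\bar t-a\,]^+ .
\end{equation}
The middle expression is negative for $a>\bar t$. Put
\begin{displaymath}
\varphi(u)\;\triangleq\;e^u-1-u\quad\text{for }u\geq0,\qquad \varphi(u)\;\triangleq\;0\quad\text{for }u<0.
\end{displaymath}

Let $E_{\rm SUB}(R)$ be the upper bound of \cite[Theorem~1]{TSB} in the limit of a large block length, optimized over its free parameters. We need only the following case of that theorem, obtained with $\kappa=1$ there and Minkowski's inequality. If $Z$ has the density $w$ with $\nu$ replaced by $\lambda\nu$, where $0<\lambda\leq1$, then
\begin{equation}\label{eqTSB}
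h_r(s+\|Z\|_r)-h(Z)<R\quad\Longrightarrow\quad E(R)\;\leq\;E_{\rm SUB}(R)\;\leq\;\tfrac1q\big(1/\lambda+\ln\lambda-1\big).
\end{equation}
The decision regions in \cite{TSB} are open. This does not change $P_e(n,R)$, by inner regularity of the output distributions.

Finally, let $E_{\rm r}(R)$ be the random coding exponent, and let
$d(u)\triangleq-\ln\int\sqrt{w(y)w(y-u)}\,dy$ be the Bhattacharyya distance. We take the expurgated exponent in its multi-letter form with an auxiliary cost \cite{Gallager}, \cite{Scarlett}:
\begin{align*}
E_{\rm ex}(R)&\;\triangleq\;\sup_{\rho\geq1}\big\{E_{\rm x}(\rho)-\rho R\big\},\\
E_{\rm x}(\rho)&\;\triangleq\;\sup_{k,\,P,\,g}\;-\frac\rho k\ln\iint
\exp\Big\{g({\bf x})+g({\bf x}')-\frac1\rho\sum_{i=1}^kd(x_i-x_i')\Big\}\,dP({\bf x})\,dP({\bf x}').
\end{align*}
Here $k\geq1$, $P$ is a distribution on $\R^k$ with $\Ex_P\sum_i|X_i|^r\leq ks^r$, and $g$ is any function with $\Ex_Pg=0$.

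\section{Main results}\label{Main}

The first theorem rests on Lemma~\ref{LemLattice} of Section~\ref{Multi}.

\bigskip
\begin{thm}[Density of superball packings]\label{thmPack}
{\em For every $q\geq1$ there is $n_0(q)$ such that}
\begin{displaymath}
\delta_q(n)\;\geq\;e^{-4n/q},\qquad n\geq n_0(q).
\end{displaymath}
\end{thm}
\bigskip

\begin{pf}
For $q<5$ the Minkowski--Hlawka bound $2^{-n}$ suffices, since $5\ln2<4$.

Let $q\geq5$. Choose $b=2^m$ with $\beta\triangleq b/q\in(\frac1{10},\frac15]$, and put $N=\lfloor n/b\rfloor$. Take the matrix $G$ and the lattice $L_N\subseteq\Z^{bN}$ of Lemma~\ref{LemLattice}, and apply $G$ to each of the $N$ blocks. By (\ref{eqDist}), the image has minimum $\ell_q$ distance at least $2\varrho\triangleq(bN/(8q))^{1/q}$. In each of the remaining coordinates, of which there are fewer than $b$, use the lattice $2\varrho\,\Z$. The product lattice packs balls of radius $\varrho$, so
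\begin{align*}
-\tfrac qn\ln\delta_q(n)
&\;\overset{a}{\leq}\;\ln8-1-q\ln\Gamma(1+1/q)+\tfrac qb\ln|\det G|+\tfrac qn\ln\det L_N+o(1)\\
&\;\overset{b}{\leq}\;1.657+6.75\beta+\tfrac16\ln(8e/\beta)+0.121+o(1)\\
&\;\overset{c}{\leq}\;3.92+o(1).
\end{align*}
Step ($a$) is (\ref{eqVol}). Step ($b$) uses $\ln\Gamma(1+u)\geq-0.5773u$, which holds by convexity, together with Hadamard's inequality applied to (\ref{eqRows}), and (\ref{eqIndex}). For ($c$), the expression increases with $\beta$ on $[\frac1{10},\frac15]$, and we substitute $\beta=\frac15$.
\end{pf}

For $q\geq2$, the upper bound of \cite{vdCS} is $\delta_q(n)\leq(1+n/q)2^{-n/q}$. Thus all limit points of $-\frac qn\ln\delta_q(n)$, as $n\to\infty$, lie in $[\ln2,\,4]$.

\bigskip
\begin{thm}[Tightness of the Shannon upper bound]\label{thmSUB}
{\em For all $q,r\geq1$ and $\nu,s,R>0$,}
\begin{equation}\label{eqLower}
E(R)\;\geq\;\tfrac1q\max\big\{\varphi(t-4),\;\varphi(t)/100\big\}.
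\end{equation}
{\em For $R>J$ we have $E(R)\leq E_{\rm SUB}(R)\leq\varphi(\bar t\,)/q$. In particular, if $R\geq J+\ln(2q)$ and $t\geq1$, then}
\begin{equation}\label{eqSandwich}
\frac{e^{t}}{400\,q}\;\leq\;E(R)\;\leq\;E_{\rm SUB}(R)\;\leq\;\frac{2e^{t}}{q}.
\end{equation}
\end{thm}
\bigskip

\begin{pf}
For the noise vector ${\bf Z}$, the variable $\nu\|{\bf Z}\|_q^q$ has the gamma distribution with shape $n/q$ and unit scale. By the Chernoff bound,
\begin{equation}\label{eqTail}
\Pr\{\|{\bf Z}\|_q\geq\varrho\}\;\leq\;\exp\Big\{-\tfrac nq\,\varphi\big(\ln(q\nu\varrho^q/n)\big)\Big\}.
\end{equation}
Scale the lattice of Theorem~\ref{thmPack} to the covolume $\mathrm{vol}({\cal S}_n)/M$. By averaging, one of its translates has at least $M$ points in ${\cal S}_n$, and we take $M$ of them as codewords. By (\ref{eqVol}), the packing radius $\varrho$ satisfies $\ln(q\nu\varrho^q/n)\geq t-4+o(1)$. Minimum distance decoding is correct whenever $\|{\bf Z}\|_q<\varrho$. Hence $qE(R)\geq\varphi(t-4)$.

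Next draw the codewords uniformly from ${\cal S}_n$. For $0\leq\rho\leq1$, Gallager's bound \cite{Gallager} gives
\begin{align*}
P_e(n,R)&\;\leq\;M^\rho\int\bigg[\frac1{\mathrm{vol}({\cal S}_n)}\int_{{\cal S}_n}\prod_iw(y_i-x_i)^{\frac1{1+\rho}}\,d{\bf x}\bigg]^{1+\rho}d{\bf y}\\
&\;\leq\;\Big(\frac{M}{\mathrm{vol}({\cal S}_n)}\Big)^{\rho}\Big(\int w^{\frac1{1+\rho}}\Big)^{n(1+\rho)}.
\end{align*}
In the second step, the $\rho$th power of the bracket is bounded by extending its integral to $\R^n$. It follows that $qE(R)\geq\rho t+\rho-(1+\rho)\ln(1+\rho)$. Maximizing over $\rho$ gives $\varphi(t)$ for $t\leq\ln2$, and $t+1-2\ln2$ for $t\geq\ln2$.

The concave function $100(t+1-2\ln2)-\varphi(t)$ is positive at $t=\ln2$ and at $t=6.2$, and therefore between these points. For $t\geq6.2$, the function $100\varphi(t-4)-e^t$ is positive and increasing. This proves (\ref{eqLower}).

For the upper bound, use (\ref{eqTSB}) with $\lambda=e^{-a}$, where $a>[\,\bar t\,]^+$. Its hypothesis holds by (\ref{eqShannon}), and its right side is $\varphi(a)/q$. Let $a$ decrease to $[\,\bar t\,]^+$. Finally, (\ref{eqSandwich}) follows from (\ref{eqBar}) and from $\varphi(t)\geq e^t/4$ for $t\geq1$.
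\end{pf}

\begin{thm}[Loss of random coding and expurgation]\label{thmEx}
{\em For $q\geq4$ and $R>J$,}
\begin{equation}\label{eqEx}
\max\{E_{\rm r}(R),\,E_{\rm ex}(R)\}\;\leq\;\frac4q\max\Big\{\bar t,\;\frac{e^{\bar t}}{\ln q}\Big\}.
\end{equation}
{\em If moreover $R\geq J+\ln(2q)$ and $t\geq\max\{1,\,2\ln\ln q\}$, then}
\begin{displaymath}
E(R)\;\geq\;\frac{\ln q}{3200}\,\max\{E_{\rm r}(R),\,E_{\rm ex}(R)\}.
\end{displaymath}
\end{thm}
\bigskip

\begin{pf}
Rescale the inputs and outputs so that $\nu=1$. With $C$ the capacity, $E_{\rm r}(R)\leq[C-R]^+$. This is at most $[\,\bar t\,]^+/q$, by (\ref{eqShannon}) with $a=0$.

For $1\leq\rho\leq4$ we have $e^{-d/\rho}\geq e^{-d}$. So Lemma~\ref{LemKernel} applies to the channel noise itself, and (\ref{eqShannon}) gives $E_{\rm x}(\rho)-\rho R\leq4[\,\bar t\,]^+/q$.

For $\rho\geq4$ put $\xi=\frac14\ln q$, and let $Z$ be uniform on a centered interval of length $W=2(\rho\xi)^{1/q}$. Then
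\begin{displaymath}
E_{\rm x}(\rho)-\rho R
\;\overset{a}{\leq}\;\rho\big[h_r(s+\|Z\|_r)-\ln W-R\big]
\;\overset{b}{\leq}\;\tfrac\rho q\big[\,1+\bar t-\ln(\rho\xi)\big]^+
\;\overset{c}{\leq}\;\frac{e^{\bar t}}{q\xi}.
\end{displaymath}
Step ($a$) combines Lemmas~\ref{LemKernel} and~\ref{LemTriangle}. Step ($b$) is (\ref{eqShannon}) with $h(w)\leq\ln2+1/q$. Step ($c$) is $[1+u]^+\leq e^u$. This proves (\ref{eqEx}).

Under the additional assumptions, $\bar t\leq t+\ln2\leq2t$ and $e^t/t\geq e^{t/2}\geq\ln q$. The right side of (\ref{eqEx}) is then at most $8e^t/(q\ln q)$, and we compare it with (\ref{eqSandwich}).
\end{pf}

{\em Remark:} The same obstruction applies to packings. A lattice $L\subset\R^k$ gives, by the method of \cite{EOR}, \cite{Rush}, the density $(\theta_L+o(1))^n$, where
\begin{displaymath}
\theta_L\;=\;\Gamma(1+1/q)\Big(\det L\,\sum_{{\bf z}\in L}e^{-\|{\bf z}\|_q^q}\Big)^{-1/k}.
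\end{displaymath}
Let $q\geq4$ and $W=\xi^{1/q}$. By Lemma~\ref{LemTriangle} and Poisson summation, the sum is at least
$\sum_{{\bf z}\in L}\prod_i[1-|z_i|/W]^+\geq W^k/\det L$. Hence $\theta_L\leq(\frac14\ln q)^{-1/q}$ for every $k$ and $L$. For large $q$, Theorem~\ref{thmPack} exceeds all these bounds exponentially.

\bigskip
For $r=2$ we can remove the restriction to high rates. Among the distributions on $\Z$ proportional to $e^{-\gamma k^2}$, $\gamma>0$, exactly one has entropy $R$. Let $\sigma_R^2$ be its variance, which is a smooth function of $R>0$.

\bigskip
\begin{thm}[Case $r=2$, any rate]\label{thmPower}
{\em Let $r=2$. For every $R>0$ there is a constant $K$, depending only on $R$, such that for all $q\geq1$ and $\nu,s>0$,}
\begin{displaymath}
T\;\triangleq\;\frac\nu q\Big(\frac{s}{2\sigma_R}\Big)^{q}\;\geq\;K
\qquad\Longrightarrow\qquad T/K\;\leq\;E(R)\;\leq\;KT.
\end{displaymath}
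\end{thm}
\bigskip

\begin{pf}
The positive constants $K_1,K_2,\ldots$ below depend only on $R$.

{\em Lower bound.} For $q<5$ we have $e^t\geq T/K_1$, and (\ref{eqLower}) suffices. For $q\geq5$ take $b$, $N$, $G$, $L_N$ as in the proof of Theorem~\ref{thmPack}. Let ${\bf k}=({\bf k}_1,\ldots,{\bf k}_N)\in\Z^{bN}$ have independent entries from the discrete Gaussian distribution of entropy $R+2/q$. Its standard deviation is $\sigma'\leq\sigma_Re^{K_2/q}$.

By (\ref{eqRows}), $\Ex\|G{\bf k}_1\|_2^2\leq b\sigma'^2(1+2.7/q)$. By the law of large numbers and the asymptotic equipartition property, for large $n$ at least $e^{n(R+1.5/q)}$ integer vectors satisfy
\begin{displaymath}
\sum_{i=1}^N\|G{\bf k}_i\|_2^2\;\leq\;n\sigma'^2(1+3/q).
\end{displaymath}
By (\ref{eqIndex}), $\det L_N\leq e^{1.1n/q}$ for large $n$, so some coset of $L_N$ contains $M$ of these vectors. Apply $G$ to their blocks, multiply by $s/(\sigma'\sqrt{1+3/q})$, and pad with zeros. The result is a code in ${\cal S}_n$. By (\ref{eqDist}), its packing radius satisfies $q\nu\varrho^q/n\geq qT/K_3$. If $T\geq eK_3$, then (\ref{eqTail}) gives $E(R)\geq T/(4K_3)$.

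{\em Upper bound.} Assume $T\geq1$, and measure inputs and outputs in units of $(1+1/q)s/\sigma_R$. The power of each codeword is then at most $\sigma_R^2(1+1/q)^{-2}$. The noise parameter becomes $\nu'$, with
\begin{displaymath}
1\;\leq\;2^{-q}\nu'\;\leq\;eqT,\qquad\text{so that}\qquad w(z)\;\geq\;\exp\{-\nu'|z|^q\}.
\end{displaymath}
Let $\gamma$ correspond to the entropy $R$, and let $\Theta=\sum_{k\in\Z}e^{-\gamma k^2}$. Thus $R=\gamma\sigma_R^2+\ln\Theta$. Take the measure $Q$ of Lemma~\ref{LemQ}, and let the auxiliary channel $V(\cdot\,|\,x)$ be its normalized restriction to $[x-\frac12,x+\frac12]$.

By (\ref{eqQ}), $V(\cdot\,|\,x)\leq e^{\gamma x^2}Q$. Summing over the disjoint decision regions, the probability of correct decoding over $V$ is at most
\begin{displaymath}
M^{-1}\,\Theta^n\exp\big\{n\gamma\sigma_R^2(1+1/q)^{-2}\big\}\;\longrightarrow\;0.
\end{displaymath}
Also by (\ref{eqQ}), the density of $V(\cdot\,|\,x)$ is at most $K_4(1+|x|)$. Therefore
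\begin{displaymath}
D\big(V(\cdot\,|\,x)\,\|\,w(\cdot-x)\big)
\;\leq\;\ln\big(K_4(1+|x|)\big)+K_4(1+|x|)\frac{2^{-q}\nu'}{q+1}
\;\leq\;K_5(1+|x|)\,T.
\end{displaymath}
Sum this over the coordinates of a codeword, average over the messages, and apply the data processing inequality to the indicator of an error. We obtain
\begin{displaymath}
(1-o(1))\ln\frac1{P_e(n,R)}-\ln2\;\leq\;nK_5(1+\sigma_R)\,T,
\end{displaymath}
which completes the proof.
\end{pf}

\section{Nested cube packings}\label{Cubes}

Let $b=2^m$, $m\geq0$. For $0\leq l\leq m$, divide $\{1,\ldots,b\}$ into $2^l$ consecutive intervals of equal length, called the intervals of level $l$. For $i\neq j$, let $l(i,j)\leq m-1$ be the largest level at which $i$ and $j$ share an interval. Given $0\leq\tau_0\leq\cdots\leq\tau_{m-1}\leq\tau_m\triangleq1$, define
\begin{equation}\label{eqG}
G\;\triangleq\;I+A,\qquad A_{ii}=0,\qquad A_{ij}=\tau_{l(i,j)}\,\mathrm{sign}(j-i).
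\end{equation}
The matrix $A$ is skew-symmetric, so $G$ is nonsingular.

Fix ${\bf k}\in\Z^b$ and put ${\bf z}=G{\bf k}$. For an interval $B$ of any level define its sum and its offset:
\begin{displaymath}
S_B\;\triangleq\;\sum_{i\in B}k_i,\qquad F_B\;\triangleq\;\sum_{j\notin B}A_{ij}k_j\quad(i\in B).
\end{displaymath}
The offset does not depend on the choice of $i\in B$. It is a linear combination of the sums of the other intervals of the same level. If $B$ has level $l<m$, left half $B'$ and right half $B''$, then
\begin{equation}\label{eqHalves}
F_{B'}\;=\;F_B+\tau_lS_{B''},\qquad F_{B''}\;=\;F_B-\tau_lS_{B'}.
\end{equation}

\begin{lemma}[Interval with a positive sum]\label{LemInterval}
{\em If $B$ has level $l$ and $S_B\geq1$, then}
\begin{displaymath}
\max_{i\in B}z_i\;\geq\;1+F_B+\tau_l(S_B-1).
\end{displaymath}
\end{lemma}

\begin{pf}
We use downward induction on $l$. For $l=m$ the interval is a single index $i$, and $z_i=S_B+F_B$ gives equality.

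Let $l<m$. If $S_{B'}\geq1$, the hypothesis for $B'$ and (\ref{eqHalves}) give
\begin{displaymath}
\max_{i\in B'}z_i\;\geq\;1+F_B+\tau_lS_{B''}+\tau_{l+1}(S_{B'}-1)\;\geq\;1+F_B+\tau_l(S_B-1).
\end{displaymath}
Otherwise $S_{B'}\leq0$ and $S_{B''}\geq S_B\geq1$. Then
\begin{displaymath}
\max_{i\in B''}z_i\;\geq\;1+F_B-\tau_lS_{B'}+\tau_{l+1}(S_{B''}-1)\;\geq\;1+F_B+\tau_l(S_B-1).
\end{displaymath}
Both cases use $\tau_{l+1}\geq\tau_l$.
\end{pf}

\begin{lemma}[Minimum distance of the parity sublattices]\label{LemCubes}
{\em Let ${\bf k}\in\Z^b$ be nonzero. Then $\|G{\bf k}\|_\infty\geq1$. If all the sums of some level $l$ are even, then $\|G{\bf k}\|_\infty\geq1+\tau_l$.}
\end{lemma}

\begin{pf}
Suppose first that the sums of level $l$ are not all zero. The expression $\sum_BS_BF_B$, taken over this level, is the sum of $k_iA_{ij}k_j$ over the ordered pairs $(i,j)$ lying in different intervals. It vanishes by skew-symmetry. Hence some $B$ has $S_B\neq0$ and $S_BF_B\geq0$. Replacing ${\bf k}$ by $-{\bf k}$ if necessary, we have $S_B\geq1$ and $F_B\geq0$. Lemma~\ref{LemInterval} gives
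\begin{displaymath}
\|{\bf z}\|_\infty\;\geq\;1+\tau_l(S_B-1).
\end{displaymath}
With $l=m$ this proves the first assertion. If the sums of level $l$ are even, then $S_B\geq2$, and the second assertion follows in this case.

Suppose now that all sums of level $l$ are zero. Let $l'\geq l$ be the largest level with this property. Then $l'<m$, since ${\bf k}\neq{\bf 0}$. All offsets of level $l'$ vanish, and some interval $B$ of that level has $S_{B''}=-S_{B'}\neq0$. After a change of sign, $S_{B''}\geq1$. By (\ref{eqHalves}), $F_{B''}=\tau_{l'}S_{B''}\geq\tau_l$. Lemma~\ref{LemInterval} for $B''$ gives $\|{\bf z}\|_\infty\geq1+\tau_l$.
\end{pf}

\section{Multilevel lattice}\label{Multi}

We now protect each level of parities with its own code. The distances required of these codes decrease geometrically, so the total redundancy is of order $1/q$ per coordinate.

\bigskip
\begin{lemma}[Lattice]\label{LemLattice}
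{\em Let $q\geq5$, $b=2^m$, and $\beta=b/q\in(\frac1{10},\frac15]$. There are a nonsingular $b\times b$ matrix $G$ and, for each $N$, a sublattice $L_N\subseteq(\Z^b)^N$ of finite index, such that}
\begin{align}
\sum_{j=1}^bG_{ij}^2&\;\leq\;1+13.5\,\beta/q\qquad\text{for every }i,\label{eqRows}\\
\sum_{i=1}^N\|G{\bf k}_i\|_q^q&\;\geq\;\frac{bN}{8q}\qquad\text{for every nonzero }({\bf k}_1,\ldots,{\bf k}_N)\in L_N,\label{eqDist}\\
\ln\det L_N&\;\leq\;\frac{bN}q\Big[\tfrac16\ln(8e/\beta)+0.121\Big]+O(\ln^2N).\label{eqIndex}
\end{align}
\end{lemma}

\begin{pf}
{\em The matrix.} Use (\ref{eqG}) with $\tau_l=4^{(l+1)/q}-1$ for $0\leq l<m$. Here $(l+1)/q\leq m/(5\cdot2^m)\leq\frac1{10}$, so $\tau_l\leq1.5(l+1)/q<1$. Each row of $A$ has $b2^{-l-1}$ entries equal to $\pm\tau_l$. Since $\sum_{l\geq0}(l+1)^22^{-l}=12$, we get (\ref{eqRows}).

{\em The chain.} Let $\Lambda_0=\Z^b$. For $1\leq j\leq m+1$, let $\Lambda_j$ consist of the vectors whose sums of level $j-1$ are all even. In particular $\Lambda_{m+1}=2\Z^b$. Continue with $\Lambda_{m+i}=2^i\Z^b$ for $i\geq1$. These lattices are nested, and their intersection is $\{{\bf 0}\}$.

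Each quotient $V_j=\Lambda_j/\Lambda_{j+1}$ is a vector space over $\F_2$. Its dimension is $1$ for $j=0$ and at most $2^{j-1}$ for $j\geq1$. Thus the numbers $a_j\triangleq\ln(|V_j|-1)$ satisfy
\begin{equation}\label{eqAj}
a_0=0,\qquad 0\leq a_j\leq2^{j-1}\ln2\quad(j\geq1).
\end{equation}
Every nonzero ${\bf k}\in\Lambda_j$ satisfies
\begin{equation}\label{eqMu}
\|G{\bf k}\|_q^q\;\geq\;\|G{\bf k}\|_\infty^q\;\geq\;\mu_j\;\triangleq\;4^j\,8^{[j-m]^+}.
\end{equation}
For $j\leq m$ this is Lemma~\ref{LemCubes}. For $j=m+i$ with $i\geq1$, the first assertion of that lemma gives $\|G{\bf k}\|_\infty\geq2^i$. Since $q\geq5\cdot2^m\geq2m+5$, we have $2^{qi}\geq2^{2m+5i}=\mu_j$.

{\em The codes.} Put $D=\beta/8$ and $\epsilon_j=D/\mu_j$. The weight of a word in $V_j^N$ is its number of nonzero symbols. The number of words of weight less than $\epsilon_jN$ is at most $e^{Nc_j}$, where
\begin{displaymath}
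c_j\;\triangleq\;\epsilon_j\big[\ln(e/\epsilon_j)+a_j\big].
\end{displaymath}
A random linear map into $\F_2^{n_j}$ sends a given nonzero word to zero with probability $2^{-n_j}$. Hence there is a linear map $H_j:V_j^N\to\F_2^{n_j}$, with $n_j\leq Nc_j/\ln2+1$, whose kernel has no nonzero word of weight less than $\epsilon_jN$. If $\epsilon_jN\leq1$ we take $n_j=0$. This leaves $O(\ln N)$ nontrivial maps.

{\em The lattice.} Regard $H_j$ as a homomorphism on $\Lambda_j^N$. We choose a subgroup ${\cal K}_j\subseteq\Z^{bN}$ such that ${\cal K}_j\cap\Lambda_j^N$ is its kernel.

For $j\leq m$, the map $H_j$ factors through the subspace $(\Lambda_j/2\Z^b)^N$ of $\F_2^{bN}$. Extend it linearly to $\F_2^{bN}$, and let ${\cal K}_j$ be the preimage in $\Z^{bN}$ of the kernel. Its index is at most $2^{n_j}$.

For $j=m+i$, identify $V_j$ with $\F_2^b$ through ${\bf k}\mapsto2^{-i}{\bf k}\bmod2$, and write $H_j$ as a matrix of zeros and ones. Let ${\cal K}_j$ be the set of integer vectors that this matrix sends to zero modulo $2^{i+1}$. Its index is at most $2^{(i+1)n_j}$.

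Define $L_N=\bigcap_j{\cal K}_j$.

{\em The distance.} Given a nonzero vector of $L_N$, let $j$ be the largest index for which it belongs to $\Lambda_j^N$. Its image in $V_j^N$ is nonzero and lies in the kernel of $H_j$. So at least $\epsilon_jN$ of its blocks are nonzero elements of $\Lambda_j$. By (\ref{eqMu}), the left side of (\ref{eqDist}) is at least $\epsilon_j\mu_jN=DN=bN/(8q)$.

{\em The index.} Put $\bar c_j=D4^{-j}\big[\ln(e/D)+j\ln4+a_j\big]$. For $j\leq m$ we have $c_j=\bar c_j$. For $j=m+i$,
\begin{displaymath}
(i+1)c_j\;=\;(i+1)8^{-i}\,D4^{-j}\big[\ln(e/D)+j\ln4+i\ln8+a_j\big]\;\leq\;\bar c_j,
\end{displaymath}
because $(i+1)8^{-i}\leq\frac14$ and $i\ln8\leq\frac32j\ln4$. The index of an intersection is at most the product of the indices. With (\ref{eqAj}),
\begin{displaymath}
\ln\det L_N\;\leq\;N\sum_{j\geq0}\bar c_j+O(\ln^2N)
\;\leq\;DN\Big[\tfrac43\ln(e/D)+\tfrac49\ln4+\tfrac12\ln2\Big]+O(\ln^2N).
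\end{displaymath}
Substituting $D=\beta/8$ gives (\ref{eqIndex}).
\end{pf}

\section{Expurgated exponent}\label{Expur}

The use of positive definite kernels to control the multi-letter exponent goes back to Jelinek \cite{Jelinek}; see also \cite{DP}. We need a version with an input constraint.

\bigskip
\begin{lemma}[Comparison of kernels]\label{LemKernel}
{\em Let $Z$ be generalized Gaussian of any shape, with density $v$. If
$e^{-d(u)/\rho}\geq\int\sqrt{v(y)v(y-u)}\,dy$ for all $u$, then}
\begin{displaymath}
E_{\rm x}(\rho)\;\leq\;\rho\big[h_r(s+\|Z\|_r)-h(Z)\big].
\end{displaymath}
\end{lemma}

\begin{pf}
Fix $k$, $P$, $g$, and write $v$ also for the product density on $\R^k$. Let ${\bf Y}$ be the sum of ${\bf X}\sim P$ and independent noise of density $v$, and let $p$ be the density of ${\bf Y}$. Given ${\bf Y}$, let ${\bf X}'$ be a conditionally independent copy of ${\bf X}$. By the hypothesis, the double integral in the definition of $E_{\rm x}$ is at least
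\begin{align*}
&\iiint e^{g({\bf x})+g({\bf x}')}\sqrt{v({\bf y}-{\bf x})v({\bf y}-{\bf x}')}\;d{\bf y}\,dP({\bf x})\,dP({\bf x}')\\
&\qquad=\;\Ex\bigg[\frac{e^{g({\bf X})+g({\bf X}')}\,p({\bf Y})}{\sqrt{v({\bf Y}-{\bf X})v({\bf Y}-{\bf X}')}}\bigg]
\;\geq\;e^{-I({\bf X};{\bf Y})}.
\end{align*}
The last step is Jensen's inequality, as $({\bf X},{\bf Y})$ and $({\bf X}',{\bf Y})$ have the same law. By Minkowski's inequality, $\frac1k\Ex\sum_i|Y_i|^r\leq(s+\|Z\|_r)^r$. Hence $I({\bf X};{\bf Y})\leq k\big[h_r(s+\|Z\|_r)-h(Z)\big]$.
\end{pf}

For a uniform variable on an interval of length $W$, the integral in the hypothesis of Lemma~\ref{LemKernel} equals $[1-|u|/W]^+$.

\bigskip
\begin{lemma}[Triangular kernel]\label{LemTriangle}
{\em Let $\nu=1$, $q\geq4$, $\rho\geq4$, $\xi=\frac14\ln q$, and $W=2(\rho\xi)^{1/q}$. Then for all real $u$,}
\begin{displaymath}
e^{-d(u)/\rho}\;\geq\;\big[1-|u|/W\big]^+,\qquad e^{-|u|^q}\;\geq\;\big[1-|u|/\xi^{1/q}\big]^+.
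\end{displaymath}
\end{lemma}

\begin{pf}
For $\alpha\geq q^{-1/2}$ we have $\xi e^{-q\alpha/2}\leq\frac{\sqrt q}{2e}\,e^{-\sqrt q/2}\leq e^{-2}$. For $\alpha\leq q^{-1/2}$ we have $\xi\leq\frac12\ln(1/\alpha)$. Together these give
\begin{equation}\label{eqXi}
\xi e^{-q\alpha/2}\;\leq\;\tfrac12\ln(1/\alpha)\quad\text{for }0<\alpha\leq\tfrac12,\qquad\qquad \xi e^{-q/4}\;\leq\;e^{-2}.
\end{equation}
Let $|u|=W(1-\alpha)$ with $0<\alpha\leq\frac12$. In the integral that defines $d(u)$, keep only the interval $|y-u/2|\leq W\alpha/4$. There both $|y|$ and $|y-u|$ are at most $\frac W2(1-\frac\alpha2)$. Since $w(z)\geq\frac12e^{-|z|^q}$ and $W\geq2$,
\begin{displaymath}
d(u)/\rho\;\leq\;\xi e^{-q\alpha/2}+\tfrac14\ln(2/\alpha)\;\leq\;\ln(1/\alpha),
\end{displaymath}
where the second step uses (\ref{eqXi}). This proves the first inequality for $|u|\geq W/2$.

At $\alpha=\frac12$ the middle expression is at most $e^{-2}+\frac14\ln4<\frac12$. The function $d$ is convex, because a convolution of log-concave functions is log-concave, and $d(0)=0$. So for $|u|\leq W/2$ we get $d(u)/\rho\leq|u|/W\leq-\ln(1-|u|/W)$.

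For the second inequality put $|u|=\xi^{1/q}(1-\alpha)$. If $0<\alpha\leq\frac12$, then $|u|^q\leq\xi e^{-q\alpha}\leq\ln(1/\alpha)$ by (\ref{eqXi}). If $\frac12\leq\alpha\leq1$, then $|u|^q\leq\xi2^{1-q}(1-\alpha)\leq1-\alpha\leq\ln(1/\alpha)$.
\end{pf}

\section{Converse lemma}\label{Conv}

\begin{lemma}[Output measure]\label{LemQ}
{\em Let $\gamma>0$, $f(x)=e^{-\gamma x^2}$, and $\Theta=\sum_{k\in\Z}f(k)$. There are a constant $K_\gamma$ and a measure $Q$ on $\R$, with total mass $\Theta$ and density $Q'$, such that for all $x$,}
\begin{equation}\label{eqQ}
Q\big([x-\tfrac12,x+\tfrac12]\big)\;\geq\;f(x),\qquad
\sup_{|y-x|\leq1/2}Q'(y)\;\leq\;K_\gamma(1+|x|)f(x).
\end{equation}
\end{lemma}

\begin{pf}
Define
\begin{displaymath}
\Phi_-(y)=\sum_{j\geq0}f(y-\tfrac12-j),\qquad \Phi_+(y)=\Theta-\sum_{j\geq0}f(y+\tfrac12+j).
\end{displaymath}
The first function increases for $y\leq\frac12$, and the second for $y\geq-\frac12$. Their difference $\Phi_+(y)-\Phi_-(y)=\Theta-\sum_{j\in\Z}f(y+\frac12+j)$ has period $1$. It is nonnegative, because the periodized Gaussian has positive Fourier coefficients and so is largest at the integers.

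Let $\chi(y)=\min\{1,[y+\frac12]^+\}$ and $\Phi=(1-\chi)\Phi_-+\chi\Phi_+$. Then $\Phi$ is continuous, with limits $0$ and $\Theta$ at $-\infty$ and $+\infty$. For $y\neq\pm\frac12$,
\begin{displaymath}
\Phi'\;=\;(1-\chi)\Phi_-'+\chi\Phi_+'+\chi'\,(\Phi_+-\Phi_-)\;\geq\;0.
\end{displaymath}
Take $Q'=\Phi'$, with the value $0$ at $\pm\frac12$. We have $\Phi_-(x+\frac12)-\Phi_-(x-\frac12)=f(x)$. The remaining term $\chi\,(\Phi_+-\Phi_-)$ of $\Phi$ does not decrease under a unit shift to the right. This gives the first inequality.

For the second, $Q'$ is bounded on $[-\frac12,\frac12]$, and any $x$ within $\frac12$ of this interval has $|x|\leq1$. If $y>\frac12$ and $|y-x|\leq\frac12$, then $x>0$ and $u\triangleq y+\frac12\in[x,x+1]$. Hence
\begin{displaymath}
Q'(y)\;=\;\sum_{j\geq0}2\gamma(u+j)e^{-\gamma(u+j)^2}\;\leq\;2\gamma f(x)\sum_{j\geq0}(x+1+j)e^{-\gamma j^2}.
\end{displaymath}
The case $y<-\frac12$ is symmetric.
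\end{pf}

\begin{thebibliography}{17}

\bibitem{TSB}
S.~Tridenski and A.~Somekh-Baruch, ``The Shannon Upper Bound for the Error Exponent,'' arXiv:2509.08425, Sep 2025.

\bibitem{Poltyrev}
G.~Poltyrev, ``On coding without restrictions for the AWGN channel,'' {\em IEEE Trans. on Information Theory}, vol.~40, no.~2, pp.~409--417, 1994.

\bibitem{AB}
V.~Anantharam and F.~Baccelli, ``Information-theoretic capacity and error exponents of stationary point processes under random additive displacements,'' arXiv:1012.4924, 2010.

\bibitem{Hlawka}
E.~Hlawka, ``Zur Geometrie der Zahlen,'' {\em Mathematische Zeitschrift}, vol.~49, pp.~285--312, 1943.

\bibitem{RS}
J.~A.~Rush and N.~J.~A.~Sloane, ``An improvement to the Minkowski--Hlawka bound for packing superballs,'' {\em Mathematika}, vol.~34, pp.~8--18, 1987.

\bibitem{EOR}
N.~D.~Elkies, A.~M.~Odlyzko, and J.~A.~Rush, ``On the packing densities of superballs and other bodies,'' {\em Inventiones Mathematicae}, vol.~105, pp.~613--639, 1991.

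\bibitem{Rush}
J.~A.~Rush, ``A bound, and a conjecture, on the maximum lattice-packing density of a superball,'' {\em Mathematika}, vol.~40, pp.~137--143, 1993.

\bibitem{LX}
L.~Liu and C.~Xing, ``Packing superballs from codes and algebraic curves,'' {\em Acta Mathematica Sinica, English Series}, vol.~24, pp.~1--6, 2008.

\bibitem{vdCS}
J.~G.~van der Corput and G.~Schaake, ``Anwendung einer Blichfeldtschen Beweismethode in der Geometrie der Zahlen,'' {\em Acta Arithmetica}, vol.~2, pp.~152--160, 1936.

\bibitem{SSSZ}
A.~Sah, M.~Sawhney, D.~Stoner, and Y.~Zhao,``Exponential improvements for superball packing upper bounds,'' {\em Advances in Mathematics}, vol.~365, 107056, 2020.

\bibitem{BS}
E.~S.~Barnes and N.~J.~A.~Sloane, ``New lattice packings of spheres,'' {\em Canadian Journal of Mathematics}, vol.~35, pp.~117--130, 1983.

\bibitem{Gallager}
R.~G.~Gallager, ``A simple derivation of the coding theorem and some applications,'' {\em IEEE Trans. on Information Theory}, vol.~11, no.~1, pp.~3--18, 1965.

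\bibitem{SGB}
C.~E.~Shannon, R.~G.~Gallager, and E.~R.~Berlekamp, ``Lower bounds to error probability for coding on discrete memoryless channels. I,'' {\em Information and Control}, vol.~10, pp.~65--103, 1967.

\bibitem{KTV}
G.~L.~Katsman, M.~A.~Tsfasman, and S.~G.~Vl\u{a}du\c{t}, ``Spectra of linear codes and error probability of decoding,'' in {\em Coding Theory and Algebraic Geometry}, Lecture Notes in Mathematics, vol.~1518, Springer, 1992, pp.~82--98.

\bibitem{DP}
M.~Dalai and Y.~Polyanskiy, ``Bounds on the reliability function of typewriter channels,'' {\em IEEE Trans. on Information Theory}, vol.~64, no.~9, 2018; arXiv:1702.07703.

\bibitem{Scarlett}
J.~Scarlett, L.~Peng, N.~Merhav, A.~Martinez, and A.~Guill\'en i F\`abregas, ``Expurgated random-coding ensembles: Exponents, refinements, and connections,'' {\em IEEE Trans. on Information Theory}, vol.~60, no.~8, pp.~4449--4462, 2014.

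\bibitem{Jelinek}
F.~Jelinek, ``Evaluation of expurgated bound exponents,'' {\em IEEE Trans. on Information Theory}, vol.~14, no.~3, pp.~501--505, 1968.

\end{thebibliography}

\end{document}
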